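# Secure Network Coding When an Arbitrary Set of Nodes May Generate Random Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secure unicast capacity of an acyclic network, against an eavesdropper on $z$ unit-capacity edges, is known when one node generates random keys. When all nodes do, finding it is as hard as multiple-unicast network coding. This paper allows an arbitrary set of key nodes and gives a cut bound, computable by maximum flows, that is tight in broad classes of networks. Call a relay *congested* if it has more incoming than outgoing edges. In an acyclic network, a scalar linear code achieves the bound whenever the min-cut from every congested relay to the terminal is at least the bound. In a network with cycles, the bound is the capacity if no relay is congested (as in every bidirected network), if there is one key node, or if the terminal has $z$ edge-disjoint paths to the source. In every directed network, after deleting the nodes that cannot reach the terminal, the capacity is positive exactly when the bound is.

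## I. Introduction

We consider a source $S$ that sends a message $M$ to a terminal $T$ over a directed network $\mathcal G=(\mathcal V,\mathcal E)$ with unit-capacity edges. The nodes of a set $\mathcal K\subseteq\mathcal V$ may generate independent random keys. As in the wiretap model of Cai and Yeung [1], the symbols on any $z$ edges must be independent of $M$.

For acyclic networks, the capacity was found in [1] when $\mathcal K=\{S\}$, and by Chaudhuri, Langberg and Effros [2] when $\mathcal K$ is a single non-source node. The latter paper asks about several key nodes, networks with cycles, and multicast. For $\mathcal K=\mathcal V$ the problem is as hard as multiple-unicast network coding, even when $z=1$ [3]. In that setting there are achievable strategies [4], and a cut bound that is tight on networks built for the purpose [5]. Connectivity criteria for whether any secret can be sent, when all nodes may randomize, appear in [6], [7]. Examples of gains from feedback appear in [8].

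We show that, in acyclic networks, the number of key nodes causes no difficulty unless some congested relay is poorly connected to $T$. If every congested relay has min-cut at least $R$ to $T$, then three cut conditions decide whether rate $R$ is feasible, for every $\mathcal K$ and $z$. This hypothesis cannot be dropped, but it is vacuous for $R=1$ once useless nodes are deleted. For networks with cycles we prove a weaker general lower bound. It still determines the largest tolerable $z$ in every directed network, and the capacity of every Eulerian network. We also settle the cyclic and multicast questions of [2] for one key node.

The code is built in two steps. First, we pretend that congested relays have a public channel to $T$, and let them announce enough for both $S$ and $T$ to be able to recover all keys. This combines the multicast reduction of [2] with communication for omniscience [9]. Second, we remove the public channel. In general a public channel is a real advantage over network coding [10]; see also [11]. The main new observation is that when the announcements are as few as possible, each announcing relay can use its ordinary edges to supply the correction that $T$ needs. Our hypothesis resembles the degree condition of Bang-Jensen, Frank and Jackson for packing branchings [12], although their theorem is not used.

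Section II gives the model and Section III the results. Sections IV and V prove achievability and the converse, and Section VI proves the lemmas. The Appendix treats achievability with cycles.

## II. Network Model

An instance has the following parts.

(a) A finite loopless directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ with unit-capacity edges.

(b) A source $S$ holding a message $M$, uniform on $\mathbb F_q^m$.

(c) A terminal $T\ne S$. Nodes other than $S$ and $T$ are *relays*.

(d) A set $\mathcal K\subseteq\mathcal V$, which may contain $S$ or $T$. Each $v\in\mathcal K$ holds a key $N_v$ of any finite size. The keys and $M$ are mutually independent, and there is no other randomness.

(e) An eavesdropper that sees all symbols $X_{\mathcal W}$ sent on a fixed but unknown set $\mathcal W$ of at most $z$ edges.

### A. Network Code

A code of blocklength $n$ sends at most $n$ symbols of $\mathbb F_q$ on each edge, in an order fixed in advance. Each symbol is a function of what its sender holds and has already received. The terminal decodes from its received symbols and its own key, if it has one.

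The code is *$(R,z)$-feasible* if $m=nR$, the terminal always recovers $M$, and $I(M;X_{\mathcal W})=0$ whenever $|\mathcal W|\le z$. The *capacity* $R^*$ is the supremum of such $R$ over all $n$ and $q$. A *scalar linear* code has $n=1$, uniform keys and linear operations. Entropies are in base $q$.

### B. The Cut Sets

Let $d(A)$ be the number of edges leaving $A\subseteq\mathcal V$. The function $d$ is submodular. Put
$$C_{A-v}=\min\{d(A'):A\subseteq A',\ v\notin A'\},$$
which is $\infty$ if $v\in A$. We write $C_{\mathcal KS-T}$ when $A=\mathcal K\cup\{S\}$ and $v=T$.

A *double cut* is a pair $(A,B)$ of disjoint node sets with $S\in A$, $T\notin A$ and $\mathcal K\subseteq A\cup B$. Define
$$\lambda=\min\{d(A)+d(B):(A,B)\text{ is a double cut}\}.$$
One maximum flow computes $\lambda$ (Section VI-A). If $\mathcal K=\mathcal V$, then $\lambda$ is the $S$–$T$ min-cut with edge directions ignored. The *cut bound* is
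$$\bar R=\begin{cases}\min\{C_{S-T},\,(\lambda-z)^+\}&\text{if }z\le C_{\mathcal K-S},\\ 0&\text{otherwise.}\end{cases}$$

### C. Congested Relays

A relay is *congested* if its in-degree exceeds its out-degree. Let
$$\kappa=\min\{C_{v-T}:v\text{ is a congested relay}\},$$
with $\kappa=\infty$ if there is none. This number does not depend on $\mathcal K$ or $z$.

## III. Results

**Theorem 1.** *Let $\mathcal G$ be acyclic, let $\mathcal K$ be arbitrary, and let $z\ge0$ and $1\le R\le\kappa$ be integers. An $(R,z)$-feasible code exists if and only if*
$$z\le C_{\mathcal K-S},\tag{1}$$
$$R\le C_{S-T},\tag{2}$$
$$R+z\le\lambda.\tag{3}$$
*The code can be taken scalar linear over any sufficiently large field. Moreover,*
$$\min\{\bar R,\kappa\}\le R^*\le\bar R.$$

**Theorem 2.** *Let $\mathcal G$ be any directed network and let $\mathcal K$ be arbitrary. Then $R^*\le\bar R$. If $\bar R$ and $\kappa$ are positive, then*
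$$R^*\ge\big(1/\bar R+1/\kappa\big)^{-1}.$$
*Equality $R^*=\bar R$ holds if (i) no relay is congested, or (ii) $|\mathcal K|=1$, or (iii) $C_{T-S}\ge z$. In case (ii), the capacity of multicasting $M$ to several terminals is the least of their cut bounds.*

Suppose $\mathcal K=\{K\}$. The least value of a double cut with $K\in A$ is $C_{KS-T}$, and one with $K\in B$ has value at least $C_{S-T}+C_{K-S}$. Given (1) and (2), condition (3) therefore becomes $R+z\le C_{KS-T}$, as in [2].

A node with no path to $T$ cannot influence $T$, so deleting it leaves $R^*$ unchanged. After these deletions $\kappa\ge1$, and the theorems give the exact security threshold.

**Corollary 1.** *Suppose every node has a path to $T$. For every $\mathcal K$, we have $R^*>0$ if and only if $z\le\min\{C_{\mathcal K-S},\lambda-1\}$. In that case $R^*\ge\frac12$, and $R^*\ge1$ if $\mathcal G$ is acyclic.*

**Corollary 2.** *Let $\mathcal G$ be acyclic, let $\mathcal K=\mathcal V$, and let $R$ be a positive integer. Suppose every node other than $T$ has out-degree at least $R$. Then an $(R,z)$-feasible code exists if and only if the undirected $S$–$T$ min-cut is at least $R+z$.*

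*Proof.* If $A$ is nonempty and $T\notin A$, all outgoing edges of the topologically last node of $A$ leave $A$. Hence $C_{v-T}\ge R$ for all $v$, and Theorem 1 applies. ∎

**Corollary 3.** *Suppose every node has equal in-degree and out-degree, as in a bidirected network. For every $\mathcal K$, the capacity is $0$ if $z>C_{\mathcal K-S}$, and otherwise*
$$R^*=\big(\min\{C_{S-T},\ 2C_{S-T}-z,\ C_{\mathcal KS-T}-z\}\big)^+.$$

*Proof.* Here $d(A)=d(\mathcal V\setminus A)$. The least value of a double cut with $T\in B$ is thus $2C_{S-T}$, attained with $B=\mathcal V\setminus A$. With $T\notin B$ it is $C_{\mathcal KS-T}$, since $d(A\cup B)\le d(A)+d(B)$. Apply Theorem 2(i). ∎

**Example.** The restriction $R\le\kappa$ in Theorem 1 is sharp. Fix $z>k\ge1$ and take four nodes $S,K,v,T$, all generating keys. Join each of $S\to T$, $S\to v$, $K\to v$ and $K\to T$ by $z$ edges, and join $v\to T$ by $k$ edges. Then $\kappa=k$, $\lambda=2z$ and $\bar R=z$.

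Let $\mathcal W$ be the edges from $S$ to $T$. The keys $N_K,N_T$ are independent of $(M,X_{\mathcal W})$, so security gives $I(M;X_{\mathcal W},N_K,N_T)=0$. These variables determine everything that $T$ sees apart from $k$ edges. Hence $R^*=\kappa$, while $\bar R$ can be arbitrarily large.

## IV. Proof of Theorem 1: Achievability

Assume (1)–(3), and let $\mathcal H$ be the set of congested relays. Write $[\cdot]$ for the indicator of a statement.

### A. Keys and Announcements

We first choose the number $h_v$ of key symbols generated at each $v\in\mathcal K$, and the number $p_v$ of symbols that each $v\in\mathcal H$ would announce. Both are zero at other nodes, and $h(A)$, $p(A)$ denote sums over $A$. Define
$$\begin{aligned}
\alpha(A)&=d(A)+p(A)-h(A)-R[S\in A]+(R+z)[T\in A],\\
\beta(A)&=d(A)+p(A)-h(A)+z[S\in A],\\
\gamma(A)&=\alpha(A)+(R+z)[S\in A]=\beta(A)+(R+z)[T\in A].
\end{aligned}$$
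An *allocation* is a pair $(h,p)$ of such nonnegative integer vectors with $h(\mathcal V)=p(\mathcal V)+z$ and $\alpha(A),\beta(A)\ge0$ for all $A$. The next two lemmas, proved in Section VI, do not assume acyclicity.

**Lemma 1.** *Let $\mathcal H$ be any set of relays. An allocation exists if (1) and (2) hold and*
$$d(A)+d(B)\ge R+z\tag{4}$$
*for all $A,B$ with $S\in A\setminus B$, $T\notin A$, $\mathcal K\subseteq A\cup B$ and $A\cap B\cap\mathcal H=\emptyset$. If $\mathcal H$ is the set of congested relays, then (3) implies (4).*

**Lemma 2.** *Let $(h,p)$ be an allocation that minimizes $p(\mathcal V)$. If $p_v>0$ and $C_{v-T}\ge R$, then $\gamma(A)\ge R+p_v$ for every $A\ni v$.*

Fix such a minimum allocation, and call $v$ *active* if $p_v>0$. Since $R\le\kappa$, Lemma 2 applies to every active relay.

### B. An Auxiliary Linear Code

The inputs are $U\in\mathbb F_q^R$ at $S$ and the keys $N=(N_v)$, with $N_v\in\mathbb F_q^{h_v}$. Each edge carries a linear combination of the inputs at its tail and the symbols entering its tail. Each active relay $v$ also adds a vector $\xi_v$ to the symbols on its outgoing edges. For now, $\xi=(\xi_v)$ is a free input.

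The outputs are $Y\in\mathbb F_q^{R+z}$ at $T$, $Z\in\mathbb F_q^z$ at $S$, and $P_v\in\mathbb F_q^{p_v}$ at each active $v$. Each is a linear function of the incoming symbols and the key of its node. Put $P=(P_v)$, and let $\Omega$ be the column vector $(U,Z)\in\mathbb F_q^{R+z}$.

**Lemma 3.** *For all sufficiently large $q$, the coefficients can be chosen so that:*

*(a) with $\xi=0$, the map $(U,N)\mapsto(Y,P)$ is invertible;*

*(b) with $\xi=0$, the map $(U,N)\mapsto(\Omega,P)$ is invertible;*

*(c) for each active $v$, with all other inputs zero, the map $(N,\xi_v)\mapsto(Y,Z,P)$ has rank at least $h(\mathcal V)+R$.*

By (a) and linearity, there are matrices $L,L_v,\Delta_v$ such that, for all inputs,
$$\Omega=LY+\sum_vL_vP_v-\sum_v\Delta_v\xi_v.\tag{5}$$

**Claim 1.** *For every active $v$, $\operatorname{rk}\Delta_v\ge R$.*

*Proof.* Consider an input in (c) with $\Delta_v\xi_v=0$. By (a), some input with $\xi=0$ gives the same $(Y,P)$. By (5) it gives the same $\Omega$, so it has $U=0$ and the same $Z$.

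The map in (c) thus sends the subspace $\{\Delta_v\xi_v=0\}$ into the space of outputs produced by $N$ alone, which has dimension at most $h(\mathcal V)$. That subspace has codimension $\operatorname{rk}\Delta_v$. So the map has rank at most $h(\mathcal V)+\operatorname{rk}\Delta_v$, and (c) gives the claim. ∎

By (b), when $\xi=0$ we can write $X_{\mathcal W}=F_{\mathcal W}\Omega+F'_{\mathcal W}P$, where $\operatorname{rk}F_{\mathcal W}\le z$. Choose a $z\times(R+z)$ matrix $E_{\mathcal W}$ of rank $z$ whose row space contains that of $F_{\mathcal W}$. Then choose an $R\times(R+z)$ matrix $Q$ such that:

- its first $R$ columns are independent;
- $\begin{bmatrix}Q\\E_{\mathcal W}\end{bmatrix}$ is invertible for every $\mathcal W$;
- $Q\Delta_v$ has rank $R$ for every active $v$.

Each requirement holds outside the zeros of a nonzero polynomial of degree $R$ in the entries of $Q$; for the last one, use Claim 1. Hence $Q$ exists for large $q$. Invertible row operations preserve the requirements, so we may take $Q=[\,I\ \ \Gamma\,]$. Since $Q\Delta_v$ is onto, there are matrices $J_v$ with
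$$Q\Delta_vJ_v=QL_v.\tag{6}$$

### C. The Secure Code

Choose the keys uniformly and run the nodes in topological order, with
$$U=M-\Gamma Z,\qquad \xi_v=J_vP_v.$$
Each node can compute these quantities before it transmits. This is a scalar linear code on $\mathcal G$, and nothing is announced publicly.

*Decoding.* We have $Q\Omega=M$. Multiplying (5) by $Q$ and using (6) gives $M=QLY$.

*Security.* Use hats for the run with the same $(M,N)$ and the same rule at $S$, but with $\xi=0$. By acyclicity, $\hat Z$ depends on $N$ alone, so $(\hat U,N)$ is uniform. By (b) and the choice of $Q$, the vector
$$(Q\hat\Omega,\ E_{\mathcal W}\hat\Omega,\ \hat P)$$
is uniform. Its first part is $M$, and the other two determine $\hat X_{\mathcal W}$. Hence $M$ is independent of $(\hat X_{\mathcal W},\hat P)$.

By linearity, $X_{\mathcal W}-\hat X_{\mathcal W}$ is a function of $\xi$. Likewise, $P_v-\hat P_v$ is a function of those $\xi_w$ for which $w$ precedes $v$. Induction along the topological order shows that every $\xi_v=J_vP_v$ is a function of $\hat P$. So $X_{\mathcal W}$ is a function of $(\hat X_{\mathcal W},\hat P)$, and $I(M;X_{\mathcal W})=0$.

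Taking $R=\min\{\bar R,\kappa\}$, when this is positive, gives the lower bound on $R^*$. ∎

## V. Proof of Theorems 1 and 2: Converse

We allow cycles and nonlinear codes. We assume only that $H(M\mid\text{view of }T)\le\epsilon n$ and that $I(M;X_{\mathcal W})\le\epsilon n$ for $|\mathcal W|\le z$. Feasible codes have $\epsilon=0$. Letting $\epsilon\to0$ shows that the bound also holds for vanishing error and weak secrecy.

**Claim 2.** *Let $(A,B)$ be a double cut, and let $\mathcal F$ be the set of edges leaving $A$ or leaving $B$. Then $H(M\mid X_{\mathcal F})\le\epsilon n$.*

*Proof.* We use the standard rectangle property of two-party protocols. Let $\Theta_A$ consist of $M$ and the keys in $A$, and let $\Theta_B$ consist of the keys in $B$.

Nodes outside $A\cup B$ have no inputs, and every edge entering that region lies in $\mathcal F$. So every symbol they send is a function of earlier symbols on $\mathcal F$. It follows that a symbol sent from $A$ is a function of $\Theta_A$ and earlier symbols on $\mathcal F$, and similarly for $B$.

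Each event $\{X_{\mathcal F}=x\}$ is therefore the intersection of a condition on $\Theta_A$ and a condition on $\Theta_B$. Hence these independent variables remain independent given $X_{\mathcal F}$. Since $T\notin A$, its view is a function of $(X_{\mathcal F},\Theta_B)$. Thus $H(M\mid X_{\mathcal F})=H(M\mid X_{\mathcal F},\Theta_B)\le\epsilon n$. ∎

*Bound (3).* Take a double cut with $|\mathcal F|=\lambda$, and let $\mathcal W$ consist of $\min\{z,\lambda\}$ of its edges. Then
$$m\le I(M;X_{\mathcal W})+H(X_{\mathcal F\setminus\mathcal W})+\epsilon n\le n(\lambda-z)^++2\epsilon n.$$

*Bound (2).* If $S\in A$ and $T\notin A$, the view of $T$ is a function of the symbols leaving $A$ and the keys outside $A$. Those keys are independent of $M$, so $m\le n\,d(A)+\epsilon n$.

*Bound (1).* Suppose that $\mathcal K\subseteq B$, $S\notin B$, and the set $\mathcal F_0$ of edges leaving $B$ has fewer than $z$ elements. Let $\mathcal F_1$ be the set of edges whose tails lie outside $B$. For $e\in\mathcal F_1$, the variable $X_e$ is a function of $(M,X_{\mathcal F_0})$. Since $\mathcal F_0\cup\{e\}$ can be tapped,
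$$H(X_e\mid X_{\mathcal F_0})=I(M;X_e\mid X_{\mathcal F_0})\le\epsilon n.$$
Therefore $I(M;X_{\mathcal F_0\cup\mathcal F_1})\le(|\mathcal E|+1)\epsilon n$. The set $\mathcal F_0\cup\mathcal F_1$ contains every edge incident with $S$. Claim 2 for the double cut $(\{S\},\mathcal V\setminus\{S\})$ now gives $m\le(|\mathcal E|+2)\epsilon n$.

Together these bounds give $R^*\le\bar R$, and show that (1)–(3) are necessary when $R>0$. ∎

## VI. Proof of Lemmas

### A. Proof of Lemma 1

We join a copy of $\mathcal G$ to a reversed copy. A similar doubling is used for trek separation in [13]. The graph $\mathcal G^*$ has nodes $v^+,v^-$ for $v\in\mathcal V$, a source $\sigma$, and the sink $T^+$. Its arcs are:

- $u^+\to v^+$ and $v^-\to u^-$, of capacity $1$, for each edge $(u,v)$;
- $v^-\to v^+$, of infinite capacity, for $v\in\mathcal K$;
- $v^+\to v^-$, of infinite capacity, for $v\in\mathcal H$;
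- $\sigma\to S^+$, of capacity $R$, and $\sigma\to S^-$, of capacity $z$.

Given a finite cut, let $A$ be the set of $v$ with $v^+$ on the source side, and let $B$ be the set of $v$ with $v^-$ on the sink side. Then $T\notin A$, $\mathcal K\subseteq A\cup B$ and $A\cap B\cap\mathcal H=\emptyset$. The cut has capacity
$$d(A)+d(B)+R[S\notin A]+z[S\in B].$$
This is at least $R+z$ in each of the four cases:

- If $S\in A\setminus B$, use (4).
- If $S\in A\cap B$, then $d(A)\ge R$ by (2).
- If $S\in B\setminus A$, the last two terms suffice.
- If $S\notin A\cup B$, then $d(A)+d(B)\ge d(A\cup B)\ge z$ by (1).

So there is an integral flow of value $R+z$. Let $h_v$ be its value on $v^-\to v^+$, and $p_v$ its value on $v^+\to v^-$. Conservation on the whole reversed copy gives $h(\mathcal V)=p(\mathcal V)+z$. For any node set $A$, conservation and the capacity constraints on $\{v^+:v\in A\}$ give $\alpha(A)\ge0$. On $\{v^-:v\in A\}$ they give $\beta(A)\ge0$. Hence $(h,p)$ is an allocation.

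The same graph computes $\lambda$: let $\mathcal H$ contain all relays, and give both arcs from $\sigma$ infinite capacity.

For the last assertion, let $A,B$ be as in (4) and put $O=A\cap B$. Every node of $O$ is an uncongested relay, so at most $d(O)$ edges enter $O$. Write $e(A',A'')$ for the number of edges from $A'$ to $A''$. Then
$$d(A\setminus O)=d(A)+e(A\setminus O,O)-e(O,\mathcal V\setminus A),$$
and likewise for $B$. The two added terms total at most $d(O)$, because $A\setminus O$ and $B\setminus O$ are disjoint. The two subtracted terms total at least $d(O)$. Thus
$$d(A\setminus O)+d(B\setminus O)\le d(A)+d(B).$$
Both $(A\setminus O,B)$ and $(A,B\setminus O)$ are double cuts. Adding their values gives $2\lambda\le2(d(A)+d(B))$, so (3) implies (4). ∎

### B. Proof of Lemma 2

The functions $\alpha$ and $\beta$ are submodular, nonnegative and integer-valued, and both vanish on $\mathcal V$. The zero sets of each are therefore closed under intersection. Let $A_v$ be the smallest zero set of $\alpha$ that contains $v$, and define $B_v$ in the same way for $\beta$.

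We show that $h(A_v\cap B_v)=0$. Otherwise, choose $w\in A_v\cap B_v$ with $h_w>0$, and lower both $h_w$ and $p_v$ by one. The values of $\alpha$ and $\beta$ drop only on sets that contain $v$ and omit $w$, and there they drop by one. No such set was a zero set of either function. The result is an allocation with smaller $p(\mathcal V)$, a contradiction.

For every $A$, submodularity gives
$$\alpha(A\cap A_v)\le\alpha(A)+\alpha(A_v)-\alpha(A\cup A_v)\le\alpha(A).$$
By the first formula for $\gamma$, intersecting a set with $A_v$ does not increase $\gamma$. By the second formula and the same argument for $\beta$, neither does intersecting with $B_v$.

Given $A\ni v$, put $O=A\cap A_v\cap B_v$. Then $v\in O$ and $h(O)=0$, so
$$\gamma(A)\ge\gamma(O)\ge p_v+d(O)+(R+z)[T\in O]\ge p_v+R.$$
The last step uses $d(O)\ge C_{v-T}\ge R$ when $T\notin O$. ∎

### C. Proof of Lemma 3

We follow the algebraic method of [14]. Suppose that $r$ edge-disjoint paths, possibly of length zero, join distinct input coordinates to distinct output coordinates. Setting the coefficients to $1$ along these paths and to $0$ elsewhere makes the corresponding $r\times r$ minor equal to $\pm1$. That minor is thus a nonzero polynomial in the coefficients. For large $q$, a fixed finite family of such minors can be made nonzero together.

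By the max-flow min-cut theorem, it remains to bound the cuts. Attach each input coordinate to a super-source, and each output coordinate to a super-sink, by a unit edge. Let $A\subseteq\mathcal V$ be the set of nodes on the source side of a cut.

(a) There are $R+h(\mathcal V)$ inputs and equally many outputs. The cut has size $R+h(\mathcal V)+\alpha(A)\ge R+h(\mathcal V)$.

(b) It suffices that $N\mapsto(Z,P)$ be invertible when $U=0$. There are $h(\mathcal V)$ inputs and equally many outputs. The cut has size $h(\mathcal V)+\beta(A)\ge h(\mathcal V)$.

(c) Represent $\xi_v$ by moving the tail of every outgoing edge of $v$ to the super-source. If $v\in A$, the cut has size $h(\mathcal V)+\gamma(A)$. By Lemma 2, this is at least $h(\mathcal V)+R+p_v$.

If $v\notin A$, adding $v$ to $A$ increases the cut by at most $p_v$, since only the $p_v$ output edges now leave $v$. So every cut has size at least $h(\mathcal V)+R$. ∎

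## VII. Conclusion

For any set of key nodes, cut conditions decide the feasibility of every integer rate up to $\kappa$ in an acyclic network. They also determine the security threshold of every directed network and the capacity of every Eulerian network. In acyclic networks, the hardness shown in [3] can arise only if some congested relay has min-cut to the terminal below the cut bound.

We have not determined whether $R^*\ge\min\{\bar R,\kappa\}$ holds in all networks with cycles. Theorem 2 proves this within a factor of two. The obstacle is that the corrections $J_v$ need not be causal. Multicast with several key nodes is also left open.

## Appendix: Proof of Theorem 2: Achievability (Networks with Cycles)

Assume $R=\bar R\ge1$, so that (1)–(3) hold.

### A. The Allocation

For the general bound and for case (i), let $\mathcal H$ be the set of congested relays. In cases (ii) and (iii), let $\mathcal H=\emptyset$ and check (4) directly.

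- *Case (ii), with $\mathcal K=\{K\}$.* If $K\in A$, then $(A,\emptyset)$ is a double cut and $d(A)\ge\lambda$. If $K\in B$, then $d(A)+d(B)\ge C_{S-T}+C_{K-S}\ge R+z$.
- *Case (iii).* If $T\in B$, then $d(A)+d(B)\ge C_{S-T}+C_{T-S}\ge R+z$. Otherwise $(A\cup B,\emptyset)$ is a double cut, and $d(A)+d(B)\ge d(A\cup B)\ge\lambda$.

In every case, Lemma 1 supplies an allocation.

### B. First Phase

Use the code of Section IV-B with $\xi=0$, fresh inputs at each time step, and a unit delay on every edge. Represent sequences as Laurent series in a delay variable $D$. All transfer matrices are then causal, with entries in $\mathbb F_q(D)$.

Parts (a) and (b) of Lemma 3 hold over $\mathbb F_q(D)$. Indeed, each minor is a polynomial in $D$ and the coefficients, divided by a power of $\det(I-DC)$, where $C$ is the matrix of edge-to-edge coefficients. This denominator is nonzero for every $C$. Routing along the paths of Section VI-C makes the minor a power of $D$, up to sign, so the numerator is a nonzero polynomial.

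Define $L,L_v,E_{\mathcal W}$ over $\mathbb F_q(D)$ as before, and let $Q=[\,I\ \ \Gamma\,]$. As in Section IV-B, each determinant $\det\begin{bmatrix}Q\\E_{\mathcal W}\end{bmatrix}$ is a nonzero polynomial in $\Gamma$ of degree at most $R$. For large $q$, some $\Gamma$ with entries in $\mathbb F_q$ makes all of them nonzero.

The source sets $U=M-\Gamma Z$. This rule is causal, because $Z$ depends only on keys and on earlier values of $U$. We obtain
$$M=QLY+\sum_vQL_vP_v.\tag{7}$$

For each $\mathcal W$, solve $Q\Omega=M$, $E_{\mathcal W}\Omega=0$ and $P=0$. By (b), this determines $N=G_{\mathcal W}M$ for a rational matrix $G_{\mathcal W}$. The run with inputs $(M,G_{\mathcal W}M)$ has $X_{\mathcal W}=0$ and $P=0$.

Choose an integer $\delta\ge0$ such that $D^\delta G_{\mathcal W}$, $D^\delta QL$ and $D^\delta QL_v$ are all power series. Run the code at times $0,\dots,n-1$ with uniform keys. Supply $R$ message symbols at each time $t$ with $\delta\le t<n-\delta$, and zeros at other times.

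Then $G_{\mathcal W}M$ is a power series. Let $N_M$ be its truncation to times below $n$. By linearity and causality, the inputs $(M,N)$ and $(0,N-N_M)$ produce the same $(X_{\mathcal W},P)$ throughout the run. Since $N-N_M$ is uniform for every value of $M$,
$$I(M;X_{\mathcal W},P)=0.\tag{8}$$

At times below $n-\delta$, the right side of (7) uses only outputs from times below $n$. If $\mathcal H=\emptyset$, the terminal therefore decodes, and the rate $R(n-2\delta)/n$ tends to $R$. This proves (i)–(iii).

For multicast in case (ii), let $R$ be the least cut bound among the terminals. For every terminal the allocation is $p=0$, $h_K=z$. Give each terminal its own output $Y$, and choose the coefficients so that (a) holds for all of them. The same code then serves every terminal, and the converse applies to each one separately.

### C. Second Phase

If $\mathcal H\ne\emptyset$, each active $v$ computes its term $s_v$ of (7) at the message times. This is a vector of at most $nR$ symbols, and the terminal needs only $\sum_vs_v$.

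A sum can be delivered at the min-cut rate; compare [15]. Take a new code with unit delays, $\kappa$ inputs at each active relay and $\kappa$ outputs at $T$. Since $C_{v-T}\ge\kappa$, the path argument makes every transfer matrix $\Phi_v$ invertible over $\mathbb F_q(D)$. Choose $\delta'$ so that every $D^{\delta'}\Phi_v^{-1}$ is a power series.

Each $v$ arranges $s_v$ as a sequence of $\kappa$-vectors and feeds in $D^{\delta'}\Phi_v^{-1}s_v$. After $\lceil nR/\kappa\rceil+\delta'$ steps, $T$ has the sum and decodes $M$.

Every symbol of this phase is a function of $P$, so (8) gives perfect secrecy for the two phases together. The overall rate is
$$\frac{R(n-2\delta)}{n+\lceil nR/\kappa\rceil+\delta'},$$
which tends to $(1/R+1/\kappa)^{-1}$ as $n\to\infty$. ∎
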